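# Sharp Minimax Regret for Conversational Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Conversational contextual bandits speed up recommendation by asking the user about key-terms. With $b$ questions per round, the ConLinUCB-BS algorithm of Wang, Liu, Li and Lui (2023) has regret $O(d\sqrt{T\ln T/\gamma})$, where $\gamma=bd\lambda_{\mathcal B}$ and $\lambda_{\mathcal B}$ is the smallest eigenvalue of its key-term design. We determine how far this bound can be lowered, including the leading constant. Suppose that the dimension is large, the key-terms are isotropic, and the arm sets are adaptive and normalized on average. Then the minimax regret is $(F(\gamma)+o(1))\,d\sqrt T$ for an explicit function $F$, which equals $2/\sqrt{1+\gamma}$ when $\gamma\ge1$. For arms of unit length, the same formula holds when $\gamma\ge1$. When $\gamma<1$, the constant for such arms lies between $\sqrt{2+\ln(1/\gamma)}$ and 1.07 times that value. The upper bound uses key-terms drawn from a fixed distribution, while the lower bound covers every adaptive selection strategy.

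## 1 Introduction

A conversational recommender system learns from two sources: the rewards of the items it recommends, and the user's answers to occasional questions about key-terms (Zhang et al. 2020). The ConLinUCB framework of Wang et al. (2023) pools both in one regression. Its variant ConLinUCB-BS samples key-terms from a barycentric spanner $\mathcal B$. Its variant ConLinUCB-MCR uses the history to choose the key-term of maximal confidence radius. The leading term of their regret bound for ConLinUCB-BS is

$$4\sqrt{2/\gamma}\;d\sqrt{T\ln T},\qquad \gamma=bd\lambda_{\mathcal B}.\tag{1}$$

This leaves two questions. (a) How small can the regret be at a given conversation rate? (b) How much can history-dependent key-term selection gain over a precomputed distribution? The improvements reported in their experiments are constant factors, so an answer up to unspecified constants would not settle either question.

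We answer both through a one-dimensional control problem. The environment decides how strongly the offered arms point in directions about which the agent is uncertain. A larger component costs the agent more now, but also teaches it more. Meanwhile, conversations remove uncertainty at a fixed rate. The best trade-off for the environment gives the minimax constant.

Our contributions are as follows.

- We prove a lower bound with an explicit constant for every key-term set and every agent (Theorem 4).
- We prove an upper bound that replaces (1) by $(F(\gamma)+o(1))d\sqrt T$, where $F(\gamma)\sim\sqrt{\ln(1/\gamma)}$ for small $\gamma$ (Theorem 5). The main step shows that the value function of the control problem is concave in the posterior variance. As a result, no prior is asymptotically harder than a Gaussian one.
- For isotropic key-terms, the two bounds match when arms are normalized on average or when $\gamma\ge1$. In the remaining case they differ by less than 7% (Corollary 6).
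- We show that no key-term strategy removes the factor $\sqrt{\ln T}$ from ConLinUCB itself (Theorem 7).

## 2 Related Work

Zhang et al. (2020) introduced conversational bandits with an $O(d\sqrt T\ln T)$ guarantee, which Wang et al. (2023) improved to (1). Liu et al. (2025) prove a lower bound of $\Omega(\sqrt{dT})$ and upper bounds of $O(\sqrt{dT\ln T})$. Those upper bounds treat the growth rate of the smallest eigenvalue of the Gram matrix as independent of $d$. With $b$ questions per round on key-terms of length at most one, this rate is $O(1/d)$, so they do not conflict with our lower bound.

Without conversations, Li, Wang and Zhou (2019) prove an $\Omega(d\sqrt{T\ln T})$ lower bound using features of growing length. Jin (2026) finds the minimax rate for adaptive arm sets up to logarithmic factors, and we adopt the same model of adaptivity. Our lower bound uses growing lengths together with a Gaussian prior and a trace bound on the posterior precision, as in Rusmevichientong and Tsitsiklis (2010) and Jin (2026). The new part is a construction that loses no constant.

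The work closest to our upper bound is Hamidi and Bayati (2021). They analyze Thompson sampling under general priors with a log-determinant potential, building on Russo and Van Roy (2016) and Kalkanli and Özgür (2020). We use their variance inequality and replace their potential by the value function of our control problem. The passage from Bayesian to worst-case regret follows Bubeck et al. (2015).

Asymptotically least favorable Gaussian priors go back to Pinsker (1980) in estimation. Singhvi, Zou and Bhattacharjee (2026) compute exact Bayesian regret for random arm sets at horizons proportional to $d$. We know of no earlier sharp minimax constant for conversational bandits.

## 3 Problem Settings

There is a finite catalog $\mathcal A\subset\mathbb R^d$ of arms and a finite set $\mathcal K$ of key-terms with features $\tilde x_k$. Write $\kappa=\max_k\|\tilde x_k\|\in(0,1]$. The unknown preference vector satisfies $\|\theta^*\|\le1$.

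In round $t$, the environment offers a nonempty set $\mathcal A_t\subseteq\mathcal A$. Its choice may be random and may depend on $\theta^*$ and on the past. The agent asks $q_t=\lfloor bt\rfloor-\lfloor b(t-1)\rfloor$ questions, one after another, and then picks $x_t\in\mathcal A_t$. A question on $k$ returns $\tilde x_k^\top\theta^*$ plus noise, and the arm returns $x_t^\top\theta^*$ plus noise. The regret is

$$R(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}x^\top\theta^*-x_t^\top\theta^*\Big).$$

All noise terms are independent standard Gaussians. They are 1-sub-Gaussian, as in Wang et al., but rewards are not confined to $[0,1]$. Wang et al. take $b<1$, and we allow any $b>0$.

Let $L_t=\max_{x\in\mathcal A_t}\|x\|$. We consider two normalizations.

- **(U)** Every offered arm has length one, as in Wang et al.
- **(A)** For all $t$, we have $\sum_{s\le t}L_s^2\le t$ and $L_t\le L$, where $L\ge1$ is a constant.

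Condition (U) implies (A). For a given key-term set, define

$$\mathfrak R_{\rm U},\ \mathfrak R_{\rm A}=\sup_{\mathcal A}\ \inf_{\text{agent}}\ \sup_{\theta^*,\ \text{environment}}\mathbb E\,R(T)$$

under the respective normalization.

Wang et al. obtain key-term features as weighted averages of arms. Our constructions fit this requirement: add the new arms and their negatives to the catalog, and link them all to one new key-term. That key-term has feature zero and carries no information.

For a distribution $\pi$ on $\mathcal K$, let $\lambda$ be the smallest eigenvalue of $\Lambda=\mathbb E_{k\sim\pi}[\tilde x_k\tilde x_k^\top]$. The uniform distribution on a barycentric spanner gives $\lambda=\lambda_{\mathcal B}$. Taking traces shows that $d\lambda\le\kappa^2$. We call $\mathcal K$ *isotropic* if some $\pi$ attains equality.

In asymptotic statements, $b$, $\kappa$, $L$ and $d\lambda$ are fixed and positive.

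## 4 Algorithms and Theoretical Analysis

This section describes the control problem, the hard environment and the agent, and then states the results. All proofs are in the Appendix.

### 4.1 The Control Problem

For $\gamma>0$ and a bounded measurable function $u\ge0$ on $[0,1]$, let

$$m_u(\tau)=\gamma\tau+\int_0^\tau u,\qquad V(u)=\int_0^1\sqrt{u/m_u}\;d\tau .$$

Here $\tau$ stands for $t/T$, and $u$ is the squared length of the uncertain part of the offered arms. The function $m_u$ is the rescaled posterior precision, with one term for conversations and one for rewards.

**Definition 1.** Let $h(s)=e^{-s}-1+s$. For $\gamma<1$, let $S>0$ solve $h(S)/h(-S)=\gamma$, and put

$$F(\gamma)=\frac{S}{\sqrt{h(S)}},\qquad G(\gamma)=\sqrt{2+\ln(1/\gamma)}.$$

For $\gamma\ge1$, put $F(\gamma)=G(\gamma)=2/\sqrt{1+\gamma}$.

| $\gamma$ | 0.01 | 0.1 | 0.5 | 1 | 3 |
|---|---|---|---|---|---|
| $F(\gamma)$ | 2.73 | 2.17 | 1.66 | 1.41 | 1 |
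| $G(\gamma)$ | 2.57 | 2.07 | 1.64 | 1.41 | 1 |

### 4.2 Arm Sets Orthogonal to the Posterior Mean

The hard environment draws $\theta^*$ from a Gaussian prior. In round $t$ it offers a net of a sphere of radius about $\sqrt{u(t/T)}$, orthogonal to the current posterior mean. All these arms look equally good to the agent, so its regret is about the radius times the length of its estimation error. That length can be bounded below using only the trace of the posterior precision. The trace has an upper bound that holds for every key-term strategy.

### 4.3 Thompson Sampling with Key-terms from a Fixed Distribution

Given a prior on $\theta^*$ and the environment, consider the following agent. In round $t$, it takes three steps.

1. It observes $\mathcal A_t$ and updates its posterior.
2. It asks about $q_t$ key-terms drawn independently from $\pi$, updating after each answer.
3. It draws $\theta'$ from the posterior, plays the best arm of $\mathcal A_t$ for $\theta'$, and updates again.

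We bound its Bayesian regret uniformly over priors. A minimax theorem then gives one agent, with the same key-term rule, that meets the bound in every environment.

### 4.4 Theoretical Analysis

The first lemma solves the control problem. The function $\mu$ in part (b) acts as a price on squared arm length.

**Lemma 1.** *The function $F$ is continuous, and the following hold for every $\gamma>0$.*

*(a) There is a bounded $u^*\ge0$ with $\int_0^\tau u^*\le\tau$ for all $\tau$ and $V(u^*)=F(\gamma)$. There is also a function $u^\circ$ with $0\le u^\circ\le1$ and $V(u^\circ)=G(\gamma)$.*

*(b) There is a positive nonincreasing function $\mu$ on $(0,1]$, with $\mu(\tau)=O(\tau^{-1/2})$, such that every bounded $u\ge0$ satisfies*
$$V(u)-\int_0^1\mu u\le F(\gamma)-\int_0^1\mu .$$

*(c) $F(\gamma)\le\sqrt{8/7}\,G(\gamma)<1.07\,G(\gamma)$.*

We also need a discrete version of this problem. For a number $\mu>0$, let $\mathcal C_\mu$ be the set of $C^1$ functions $g:(0,\infty)\to[0,\infty)$ for which $p=-g'$ has three properties:

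- $p$ is nonnegative and nonincreasing;
- $m\,(p(m)+\mu)$ is nondecreasing;
- $m^2p(m)$ is nondecreasing and bounded.

Define the Bellman operator

$$(\mathcal T_\mu g)(m)=\max_{J\ge0}\Big\{\sqrt J-\mu m(e^J-1)+g(me^J)\Big\}.$$

**Lemma 2.** *If $g\in\mathcal C_\mu$, then $\mathcal T_\mu g\in\mathcal C_\mu$. Moreover, $g(\cdot+c)\in\mathcal C_\mu$ for all $c\ge0$, and $g\in\mathcal C_{\nu}$ for all $\nu\ge\mu$.*

For $g\in\mathcal C_\mu$, put $f(v)=g(1/v)$. Then $f'(v)=m^2p(m)$ at $m=1/v$. Hence $f$ extends to a nondecreasing concave $C^1$ function on $[0,\infty)$. Our potential is

$$\Phi_g(\Sigma)=\operatorname{tr}f(\Sigma).$$

The next lemma shows that the scalar recursion controls an arbitrary posterior.

**Lemma 3.** *Let $g\in\mathcal C_\mu$. For the agent of Section 4.3, let $\Sigma$ and $\Sigma^+$ be the posterior covariances of $\theta^*$ before and after an observation. Expectations are conditional on the earlier history.*

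*(a) If the observation is an arm set, then $\mathbb E\,\Phi_g(\Sigma^+)\le\Phi_g(\Sigma)$.*

*(b) If it is a question with its answer and $\operatorname{tr}\Sigma\le\eta$, then $\mathbb E\,\Phi_g(\Sigma^+)\le\Phi_{g(\cdot+\lambda')}(\Sigma)$, where $\lambda'=\lambda/(1+\eta)$.*

*(c) If it is the arm of round $t$ with its reward, then the expected regret $r_t$ of that round satisfies $r_t\le L_t\sqrt{\operatorname{tr}\Sigma}$ and*
$$r_t+\mathbb E\,\Phi_g(\Sigma^+)\le\Phi_{\mathcal T_\mu g}(\Sigma)+\mu L_t^2+L_t^2\operatorname{tr}\Sigma+(\operatorname{tr}\Sigma/\mu)^2 .$$

These lemmas give the two main bounds.

**Theorem 4.** *Let $d\to\infty$ and $T/d^2\to\infty$. For every key-term set, with $\gamma=b\kappa^2$,*
$$\mathfrak R_{\rm U}\ge(G(\gamma)-o(1))\,d\sqrt T .$$
*If $L^2\ge\sup u^*$, then also*
$$\mathfrak R_{\rm A}\ge(F(\gamma)-o(1))\,d\sqrt T .$$

**Theorem 5.** *Let $T/d^2\to\infty$ and $\gamma=bd\lambda$. For every catalog, there is an agent that draws its key-terms independently from $\pi$ and satisfies*
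$$\mathbb E\,R(T)\le(F(\gamma)+o(1))\,d\sqrt T$$
*for every $\theta^*$ and every environment obeying (A). The $o(1)$ term is uniform over catalogs.*

For isotropic key-terms the two values of $\gamma$ coincide, and Lemma 1(c) gives the following.

**Corollary 6.** *Under the assumptions of Theorem 4, every isotropic key-term set satisfies*
$$\frac{\mathfrak R_{\rm A}}{d\sqrt T}\to F(\gamma).$$
*If $\gamma\ge1$, then $\mathfrak R_{\rm U}/(d\sqrt T)\to2/\sqrt{1+\gamma}$. If $\gamma<1$, then*
$$1-o(1)\le\frac{\mathfrak R_{\rm U}}{d\sqrt{T\,(2+\ln(1/\gamma))}}\le1.07+o(1).$$

For each $\lambda\in(0,1/d]$, the set $\{\pm\sqrt{d\lambda}\,\mathbf e_i:i\le d\}$ is isotropic and has $\lambda_{\mathcal B}=\lambda$. Under (A), Theorem 5 is therefore the best possible bound in the parameters of (1). On isotropic sets, history-dependent key-term selection gains nothing at leading order under (A), and less than 7% under (U).

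Finally, we consider ConLinUCB itself. It plays an arm maximizing $x^\top\theta_t+\alpha_t\|x\|_{M_t^{-1}}$. Here $M_t$ and $\theta_t$ are the pooled Gram matrix and ridge estimate with regularizer $\beta$, and

$$\alpha_t=\sqrt{2\ln(1/\delta)+d\ln\big(1+\tfrac{(1+b)t}{\beta d}\big)}+\sqrt\beta .$$

**Theorem 7.** *Fix $\beta>0$ and $\delta\in(0,1)$. There are a vector $\theta^*$ and arm sets, fixed in advance and each containing at most $2d$ unit vectors, with the following property. Under any key-term strategy, with probability at least $1-\delta$, ConLinUCB has regret*
$$R(T)\ge(G(b\kappa^2)-o(1))\,d\sqrt{T\ln T},$$
*where first $T\to\infty$ and then $d\to\infty$.*

Thus (1) has the right order in $d$ and $T$ for ConLinUCB-BS, and the MCR strategy cannot improve that order. Reaching the minimax regret requires a different arm selection rule.

## 5 Conclusion

We have found the leading constant of the minimax regret of conversational contextual bandits with isotropic key-terms and arms normalized on average. A precomputed key-term distribution attains it.

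Three questions remain open. Under (U) with $\gamma<1$, we determine the constant only to within 7%. For non-isotropic key-terms under (A), we only place it between $F(b\kappa^2)$ and $F(bd\lambda)$. Our minimax agent comes from a duality argument and is not claimed to be efficient. We also note that Theorem 4 uses adaptive arm sets of size exponential in $d$. Small arm sets allow a smaller power of $d$ (Jin 2026).

## Appendix

### A Proof of Lemma 1

We have $h(s)=s^2\int_0^1(1-v)e^{-sv}dv$. On $(0,\infty)$, the ratio $h(s)/h(-s)$ therefore decreases strictly from 1 to 0, and $s^2/h(s)$ increases from 2. So $S$ is well defined and $F$ is continuous.

**Part (a).** For $\gamma\ge1$, take $u^*=u^\circ=1$. For $\gamma<1$ and a constant $c>0$, consider the curve $\tau=h(s)/c$, $u=\gamma e^s$, where $s\ge0$. Since $d\tau=(1-e^{-s})\,ds/c$, along this curve

$$\int_0^\tau u=\frac{\gamma h(-s)}c,\qquad m_u=\frac{\gamma e^s(1-e^{-s})^2}c,\qquad\int_0^\tau\sqrt{u/m_u}=\frac s{\sqrt c}.\tag{2}$$

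Define $u^*$ by taking $c=h(S)$ and $s\in[0,S]$. The constraint holds because $\gamma h(-s)\le h(s)$ for $s\le S$. By (2), $V(u^*)=F(\gamma)$.

For $u^\circ$, let $\ell=\ln(1/\gamma)$ and $c=2+\ell$. Follow the curve until $s=\ell$, and set $u^\circ=1$ afterwards. At the switch, $m_u=(1-\gamma)^2/c$ and $1-\tau=(3-\gamma)/c$, so $m_u(1)=4/c$. The last stretch contributes

$$\frac2{1+\gamma}\cdot\frac{2-(1-\gamma)}{\sqrt c}=\frac2{\sqrt c}.$$

Hence $V(u^\circ)=(\ell+2)/\sqrt c=G(\gamma)$.

**Part (b).** Let $m^*=m_{u^*}$ and $w=\frac12\sqrt{m^*/u^*}$. We choose $\mu$ so that

$$w'=\gamma w/m^*+\mu'm^*,\qquad w(1)=\mu(1)m^*(1).\tag{3}$$

If $\gamma<1$, then (2) gives $w=(1-e^{-s})/(2\sqrt c)$ and $w'=\gamma w/m^*$. So the constant $\mu=w(1)/m^*(1)$ works. If $\gamma\ge1$, then $m^*=(1+\gamma)\tau$, and substitution verifies (3) for

$$\mu(\tau)=\frac{2+(\gamma-1)\tau^{-1/2}}{2(1+\gamma)^{3/2}}.$$

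Now take any bounded $u\ge0$. Put $m=m_u$ and $\psi=\ln(m/m^*)$, which is bounded. By concavity of the square root and (3),

$$\sqrt{\frac um}-\sqrt{\frac{u^*}{m^*}}\le w\Big(\frac um-\frac{u^*}{m^*}\Big)=w\psi'+\frac{\gamma w}{m^*}(1-e^{-\psi})\le(w\psi)'-\mu'm^*\psi .$$

We also have

$$-\mu(u-u^*)=-\big(\mu(m-m^*)\big)'+\mu'm^*(e^\psi-1).$$

Add these two relations. The term $\mu'm^*(e^\psi-1-\psi)$ is nonpositive, so the sum is at most the derivative of $w\psi-\mu(m-m^*)$. This function tends to zero as $\tau\to0$. At $\tau=1$ it equals $\mu m^*(\psi+1-e^\psi)\le0$. Integrating gives

$$V(u)-\int\mu u\le F(\gamma)-\int\mu u^*.$$

Finally, $\int\mu u^*=\int\mu$. Indeed, either $u^*=1$, or $\mu$ is constant and $\int u^*=1$.

**Part (c).** Only $\gamma<1$ needs proof. Write $F^2=X(S)$ and $G^2=Y(S)$, where

$$X(S)=\frac{S^2}{h(S)},\qquad Y(S)=2+\ln\frac{h(-S)}{h(S)},\qquad Y(0)=2.$$

Both functions are increasing. Direct evaluation gives $X((j+1)/10)/Y(j/10)<1.14<8/7$ for $j=0,\dots,49$. The largest ratio is about 1.136, at $j=49$. This covers $S\le5$.

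For $S\ge5$, put $v=S-1$. Then $v\le h(S)\le1.002v$ and $h(-S)\ge0.959e^S$. Hence $X\le v+2+1/v$ and $Y\ge v+2.95-\ln v$, so

$$Y-\tfrac78X\ge\frac v8+1.2-\ln v-\frac7{8v}.$$

On $v\ge4$, the right side is smallest at $v=7$, where it equals $1.95-\ln7>0$. ∎

### B Proof of Lemma 2

Let $w(n)=n(p(n)+\mu)$. Raising $\mu$ adds an increasing function to $w$, so $g\in\mathcal C_\nu$ for $\nu\ge\mu$. For the shift, observe that

$$m\big(p(m+c)+\mu\big)=\frac m{m+c}\,w(m+c),\qquad m^2p(m+c)=\Big(\frac m{m+c}\Big)^2(m+c)^2p(m+c).$$

Both are products of nonnegative nondecreasing functions, and the second is bounded.

Now consider $\mathcal T_\mu g$. The derivative of its objective in $J$ is $1/(2\sqrt J)-w(me^J)$, which decreases strictly from $+\infty$ to $-\infty$. So the maximizer is unique. With $n=me^J$, it is characterized by

$$J=\frac1{4w(n)^2},\qquad m=ne^{-J}.\tag{4}$$

Here $J$ is continuous and nonincreasing in $n$. Hence $n$ is a continuous increasing function of $m$.

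By the envelope theorem, $\mathcal T_\mu g$ is $C^1$, and $\bar p=-(\mathcal T_\mu g)'$ satisfies

$$\bar p(m)+\mu=e^J\big(p(n)+\mu\big).$$

Thus $\bar p$ is nonnegative and nonincreasing, and $m(\bar p(m)+\mu)=w(n)$ is nondecreasing. Using $n^2=1/(4J(p(n)+\mu)^2)$, we also get

$$m^2\bar p(m)=e^{-J}\Big[n^2p(n)+\frac{\mu}{4(p(n)+\mu)^2}\cdot\frac{1-e^{-J}}J\Big].$$

Each of $e^{-J}$, $n^2p(n)$, $(p(n)+\mu)^{-2}$ and $(1-e^{-J})/J$ is nonnegative, bounded and nondecreasing in $n$. So the same holds for $m^2\bar p(m)$. Finally, $\mathcal T_\mu g\ge g\ge0$. ∎

### C Proof of Lemma 3

We use two known facts. The first is Klein's inequality (see Carlen 2010). For a concave $C^1$ function $f$ on $[0,\infty)$ and positive semidefinite $X,Y$,

$$\operatorname{tr}f(X)\le\operatorname{tr}f(Y)+\operatorname{tr}\big[f'(Y)(X-Y)\big].\tag{5}$$

Since our $f$ is nondecreasing, $\mathbb EX\preceq Y$ implies $\mathbb E\,\Phi_g(X)\le\Phi_g(Y)$.

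The second is Lemma 2.1 of Hamidi and Bayati (2021). If $\theta^*$ has covariance $\Sigma$ and we observe $x^\top\theta^*$ plus independent centered noise of variance one, then

$$\mathbb E\,\Sigma^+\preceq\Sigma-\frac{\Sigma xx^\top\Sigma}{1+x^\top\Sigma x}.\tag{6}$$

**Parts (a) and (b).** The law of total covariance gives $\mathbb E\Sigma^+\preceq\Sigma$, which proves (a). For (b), note that $\tilde x_k^\top\Sigma\tilde x_k\le\eta$. Averaging (6) over $k\sim\pi$ gives

$$\mathbb E\Sigma^+\preceq\Sigma-\lambda'\Sigma^2\preceq\Sigma(I+\lambda'\Sigma)^{-1}.$$

The value of $\Phi_g$ at the last matrix is $\Phi_{g(\cdot+\lambda')}(\Sigma)$.

**Part (c).** Let $x^*$ be the optimal arm, with ties broken by a fixed rule, and let $\Delta=\theta^*-\mathbb E\theta^*$. The played arm has the law of $x^*$ and is independent of $\theta^*$. Therefore

$$r_t=\mathbb E[x^{*\top}\Delta]\le L_t\sqrt{\operatorname{tr}\Sigma}.$$

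Put $z=x^*/\sqrt{1+x^{*\top}\Sigma x^*}$ and $A=\mathbb E[zz^\top]$. Then $\operatorname{tr}A\le L_t^2$, and (6) gives $\mathbb E\Sigma^+\preceq\Sigma-\Sigma A\Sigma$. Since $1-(1+a)^{-1/2}\le\sqrt a$, we have $\|x^*-z\|\le L_t^2\sqrt{\operatorname{tr}\Sigma}$. For every positive definite $W$, the inequality $z^\top\Delta\le z^\top Wz+\frac14\Delta^\top W^{-1}\Delta$ then yields

$$r_t\le L_t^2\operatorname{tr}\Sigma+\operatorname{tr}(WA)+\tfrac14\operatorname{tr}(W^{-1}\Sigma).\tag{7}$$

Form $Y$ from $\Sigma$ by replacing each eigenvalue $v$ with a number $y\ge0$ chosen below. Take $W=\mu I+\Sigma f'(Y)\Sigma$. Add (7) to the expectation of (5) with $X=\Sigma^+$. The terms $\operatorname{tr}(\Sigma f'(Y)\Sigma A)$ cancel, leaving

$$r_t+\mathbb E\,\Phi_g(\Sigma^+)\le\mu L_t^2+L_t^2\operatorname{tr}\Sigma+\sum_vB(v),$$

where the sum runs over the eigenvalues of $\Sigma$ and

$$B(v)=f(y)+f'(y)(v-y)+\frac v{4(\mu+v^2f'(y))}.$$

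Let $\bar f(v)=(\mathcal T_\mu g)(1/v)\ge f(v)$. It suffices to choose $y$ so that $B(v)\le\bar f(v)+(v/\mu)^2$.

If $v=0$ or $v\ge\mu$, the choice $y=v$ works. If $0<v<\mu$, let $J$ be the maximizer in $(\mathcal T_\mu g)(1/v)$ and put $y=ve^{-J}$. By (4),

$$w:=\mu/y+yf'(y)=1/(2\sqrt J).$$

Since $w\ge\mu/v$, we have $J\le v^2/(4\mu^2)\le1/4$. Also $\mu/v+vf'(y)\ge e^{-J}w$. Hence

$$
\begin{aligned}
B(v)-\bar f(v)&=yf'(y)(e^J-1)+\frac\mu y(1-e^{-J})+\frac1{4(\mu/v+vf'(y))}-\sqrt J\\
&\le wJe^J+\frac{e^J}{4w}-\sqrt J\\
&=\sqrt J\,(e^J-1)\le J\le(v/\mu)^2 .\qquad∎
\end{aligned}
$$

### D Proof of Theorem 4

**Construction.** Fix $\varepsilon\in(0,1)$. Take $u=u^*$ under (A) and $u=u^\circ$ under (U), and let

$$u_t=T\int_{(t-1)/T}^{t/T}u,\qquad D_t=T\Big(\varepsilon+m_u\big(\tfrac{t-1}T\big)\Big).$$

By Jensen's inequality and the monotonicity of $m_u$,

$$\sqrt{u_t/D_t}\ge\sqrt T\int_{(t-1)/T}^{t/T}\sqrt{u/(\varepsilon+m_u)} .\tag{8}$$

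Let $\mathcal H=\mathbf e_d^\perp$, and let $\mathcal N$ be a finite $\varepsilon$-net of its unit sphere. The catalog consists of the vectors $\sqrt{u_t}\,z+c_t\mathbf e_d$ for $z\in\mathcal N$ and $t\le T$. Here $c_t=0$ under (A), and $c_t=\sqrt{1-u_t}$ under (U).

Draw $\theta^*$ from the centered Gaussian on $\mathcal H$ with covariance $\frac d{\varepsilon T}I$. Then $\mathbb E\|\theta^*\|^2\le d^2/(\varepsilon T)$. The arm sets will depend only on the observed history. So, for any agent, the posterior at the start of round $t$ is Gaussian on $\mathcal H$. Write $\hat\theta_t$ for its mean and $Q_t$ for its precision matrix. We have

$$\operatorname{tr}Q_t\le\varepsilon T+b\kappa^2(t-1)+\sum_{s<t}u_s=D_t .$$

Choose a $(d-2)$-dimensional subspace $\mathcal E_t\subset\mathcal H$ orthogonal to $\hat\theta_t$. Offer the arms $\sqrt{u_t}\,z+c_t\mathbf e_d$ for which $z\in\mathcal N$ lies within $\varepsilon$ of the unit sphere of $\mathcal E_t$. These sets obey the required normalization by Lemma 1(a).

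**The best arm.** Let the columns of $U$ be an orthonormal basis of $\mathcal E_t$. The best arm has mean at least $\sqrt{u_t}(\|U^\top\theta^*\|-\varepsilon\|\theta^*\|)$. Given the past, $U^\top\theta^*$ is a centered Gaussian with precision

$$(U^\top Q_t^{-1}U)^{-1}\preceq U^\top Q_tU.$$

The $n=d-2$ eigenvalues $a_i$ of this precision therefore sum to at most $D_t$.

Let $\zeta$ be standard Gaussian in $\mathbb R^n$. The function $a\mapsto\mathbb E(\sum_i\zeta_i^2/a_i)^{1/2}$ is symmetric. It is also convex, since it is the expected Euclidean norm of a vector of nonnegative convex functions. So replacing every $a_i$ by their average can only lower it. The Gaussian Poincaré inequality gives $\mathbb E\|\zeta\|\ge\sqrt{n-1}$. Hence

$$\mathbb E\|U^\top\theta^*\|\ge\sqrt{n(n-1)/D_t}\ge(d-3)/\sqrt{D_t}.$$

**The played arm.** Let $\hat\theta_t^+$ be the posterior mean after the questions of round $t$. The played arm has expected reward at most

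$$\sqrt{u_t}\,\big(\varepsilon\,\mathbb E\|\hat\theta_t\|+\mathbb E\|\hat\theta_t^+-\hat\theta_t\|\big).$$

Here $\mathbb E\|\hat\theta_t\|\le\mathbb E\|\theta^*\|\le d/\sqrt{\varepsilon T}$. The vectors $\hat\theta_t^+-\hat\theta_t$ are disjoint increments of the martingale of posterior means. Therefore

$$\sum_t\mathbb E\|\hat\theta_t^+-\hat\theta_t\|\le\sqrt{T\,\mathbb E\|\theta^*\|^2}\le d/\sqrt\varepsilon .$$

**Summation.** The event $\|\theta^*\|>1$ contributes at most $2LT\,\mathbb E\|\theta^*\|^2\le2Ld^2/\varepsilon$ to the expected regret. Combining these bounds with (8), some $\theta^*$ in the unit ball satisfies

$$\mathbb E R(T)\ge(d-3)\sqrt T\int_0^1\sqrt{\frac u{\varepsilon+m_u}}\;-\;L\Big(2\sqrt\varepsilon\,d\sqrt T+\frac d{\sqrt\varepsilon}+\frac{2d^2}\varepsilon\Big).$$

Divide by $d\sqrt T$ and let $d$ and $T/d^2$ tend to infinity. Then let $\varepsilon\to0$. The integral tends to $V(u)$ by monotone convergence. ∎

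### E Proof of Theorem 5

Fix a finitely supported prior on pairs consisting of $\theta^*$ and an environment obeying (A). Run the agent of Section 4.3. Fix $\eta,\varepsilon\in(0,1/2)$. Below, $C$ denotes constants that depend only on $b$, $\gamma$, $L$ and $\eta$.

**Step 1: a rough bound on the posterior.** Let $Z_t$ be the largest trace of the posterior covariance from the end of round $t$ onward. We claim that

$$(\mathbb EZ_t^2)^{1/2}\le C_0d^2/t\qquad(t\ge1),\tag{9}$$

where $C_0$ depends only on $b$ and $\gamma$. If $\lfloor bt\rfloor=0$, this follows from $Z_t\le1$.

Otherwise, let $\tilde\theta$ be the average of $\Lambda^{-1}\tilde x_k\tilde r$ over the first $\lfloor bt\rfloor$ questions $k$ and their answers $\tilde r$. Given $\theta^*$, these terms are independent and have mean $\theta^*$. Their norms have fourth moments $O(\lambda^{-4})=O(d^4)$. Hence $\mathbb E\|\tilde\theta-\theta^*\|^4=O(d^4/t^2)$.

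From the end of round $t$ onward, the posterior trace is at most the conditional expectation of $\|\tilde\theta-\theta^*\|^2$. Doob's $L^2$ inequality now gives (9).

Let $t_0=\lceil\varepsilon T\rceil$. By (9) and the first bound in Lemma 3(c), the first $t_0$ rounds cost at most $C\sqrt\varepsilon\,d\sqrt T$.

**Step 2: the potentials.** Put $\lambda'=\lambda/(1+\eta)$ and $\gamma'=\gamma/(1+\eta)$. From now on, $m_u$, $V$ and $\mu(\cdot)$ refer to $\gamma'$. Let

$$m_0=\frac{t_0}{C_0d},\qquad t_1=\Big\lfloor t_0\min\Big\{1,\frac1{2C_0\gamma}\Big\}\Big\rfloor .$$

Take $T$ large enough that $t_1\ge1$ and $t_0\ge2C_0$. For $t_0<t\le T$, define

$$\tau_t=\frac{t_1+t-t_0-1}T,\qquad\mu_t=\frac d{\sqrt T}\,\mu(\tau_t).$$

Set $g_T=0$ and $g_{t-1}(m)=(\mathcal T_{\mu_t}g_t)(m+\lambda'q_t)$. The prices $\mu_t$ are nonincreasing in $t$. So Lemma 2 and backward induction show that $g_t$ and $g_{t-1}$ both lie in $\mathcal C_{\mu_t}$.

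**Step 3: the initial potential.** Unrolling the recursion gives numbers $J_t\ge0$ such that

$$g_{t_0}(m_0)=\sum_{t>t_0}\big(\sqrt{J_t}-\mu_t\xi_t\big),$$

where

$$\xi_t=n_t(e^{J_t}-1),\qquad n_t=m_0+\lambda'(\lfloor bt\rfloor-\lfloor bt_0\rfloor)+\sum_{t_0<s<t}\xi_s .$$

Our choices ensure that $\lambda'\le1/d\le m_0/2$ and $\gamma't_1/d\le m_0/2$. Hence

$$n_t\ge\frac{\gamma'(t_1+t-t_0)}d+\sum_{t_0<s<t}\xi_s.\tag{10}$$

Define $u(\tau_t+\sigma/T)=d\,n_tJ_te^{J_t\sigma}$ for $\sigma\in[0,1)$, and $u=0$ elsewhere on $[0,1]$. The integral of $u$ over this interval is $d\xi_t/T$. By (10),

$$m_u(\tau_t+\sigma/T)\le\frac dT\,n_te^{J_t\sigma},$$

so $u/m_u\ge TJ_t$ on the interval. Since $\mu$ is nonincreasing, the interval contributes at least $(\sqrt{J_t}-\mu_t\xi_t)/\sqrt T$ to $V(u)-\int\mu u$. Lemma 1(b) therefore gives $g_{t_0}(m_0)\le\sqrt T(F(\gamma')-\int\mu)$.

Let $\Sigma_0$ be the posterior covariance at the end of round $t_0$. By (9), its average eigenvalue has expectation at most $1/m_0$. Jensen's inequality gives

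$$\mathbb E\,\Phi_{g_{t_0}}(\Sigma_0)\le d\,g_{t_0}(m_0)\le d\sqrt T\Big(F(\gamma')-\int_0^1\mu\Big).\tag{11}$$

**Step 4: telescoping.** Write $Z=Z_{t_0}$. Starting at the end of round $t_0$, apply Lemma 3 to each observation in turn. Stop as soon as the posterior trace exceeds $\eta$. Within round $t$, the questions take the potential from $\Phi_{g_{t-1}}$ to $\Phi_{\mathcal T_{\mu_t}g_t}$, and the arm takes it to $\Phi_{g_t}$.

All potentials are nonnegative. The rounds remaining after the stop cost at most

$$LT\,\mathbb E\big[\sqrt Z\,\mathbf 1\{Z>\eta\}\big]\le LT\,\mathbb EZ/\sqrt\eta.$$

Therefore

$$\mathbb E\sum_{t>t_0}r_t\le\mathbb E\,\Phi_{g_{t_0}}(\Sigma_0)+\mathbb E\sum_{t>t_0}\mu_tL_t^2+T\Big(L^2+\frac L{\sqrt\eta}\Big)\mathbb EZ+\frac{T\,\mathbb EZ^2}{\mu_T^2}.$$

By (9) and $\mu_T\ge\mu(1)d/\sqrt T$, the last two terms are at most $Cd^2/\varepsilon^2$.

Under (A), the partial sums of $L_t^2-1$ starting at $t_0+1$ never exceed $t_0$. Summation by parts gives, on every sample path,

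$$\sum_{t>t_0}\mu_tL_t^2\le t_0\mu_{t_0+1}+\sum_{t>t_0}\mu_t\le d\sqrt T\Big(C\sqrt\varepsilon+\int_0^1\mu\Big).$$

Together with (11) and Step 1, this bounds the Bayesian regret by

$$\big(F(\gamma')+C\sqrt\varepsilon\big)\,d\sqrt T+Cd^2/\varepsilon^2.\tag{12}$$

This bound does not depend on the prior or the catalog.

**Step 5: from priors to the worst case.** Keep the key-term rule fixed. Describe an arm selection rule by functions $\rho_t$, where $\rho_t$ is the product of the probabilities with which it chooses $x_1,\dots,x_t$ along a given history. These functions are characterized by three conditions:

- $\rho_0=1$ and $\rho_t\ge0$;
- $\rho_t$ depends only on $x_t$ and the history before that choice;
- $\sum_{x_t\in\mathcal A_t}\rho_t=\rho_{t-1}$.

Equip histories with counting measure on arm sets, arms and key-terms, and with Lebesgue measure on feedback. The rules then form a convex, weak-* compact subset of a finite product of $L^\infty$ spaces.

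Fix $\theta^*$ and an environment. For each of the finitely many arm sequences, the remaining factors of the likelihood are integrable. So the expected regret is linear and weak-* continuous in $\rho$.

Sion's (1958) theorem allows the minimum and supremum of a bilinear, separately continuous function on two convex sets to be exchanged when the first set is compact. Apply it to rules and finitely supported priors. It yields one rule whose regret is at most (12) for every $\theta^*$ and every environment.

Finally, let $T/d^2\to\infty$, then $\varepsilon\to0$, and then $\eta\to0$. The claim follows from the continuity of $F$. ∎

### F Proof of Theorem 7

Fix $d\ge3$ and $\varepsilon\in(0,1/4)$, and let $n=\lceil\varepsilon T\rceil$. Take $u=u^\circ$ for $\gamma=b\kappa^2$, and define $u_t$ and $D_t$ as in Appendix D.

Let $\theta^*=\mathbf e_d$. Offer only $\mathbf e_d$ for the first $n$ rounds, and only $\mathbf e_{d-1}$ for the next $n$. For $t>2n$, put

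$$v_t=(1-\varepsilon)u_t,\qquad\Delta_t=\alpha_t\Big(\sqrt{(d-2)v_t/D_t}-5/\sqrt n\Big)_+ .$$

For large $T$, we have $\Delta_t^2\le\varepsilon$. In round $t$, offer $\mathbf e_{d-1}$ together with the unit vectors

$$\pm\sqrt{v_t}\,\mathbf e_i+\sqrt{1-v_t-\Delta_t^2}\;\mathbf e_{d-1}-\Delta_t\mathbf e_d,\qquad i\le d-2.\tag{13}$$

Each arm in (13) has regret $\Delta_t$.

With probability at least $1-\delta$, we have $\|\theta_t-\theta^*\|_{M_t}\le\alpha_t$ for all $t$. This is Theorem 2 of Abbasi-Yadkori et al. (2011), with the determinant bounded as in Lemma 1 of Wang et al. We work on this event.

For $j\in\{d-1,d\}$ and $t>2n$, the initial rounds give $\|\mathbf e_j\|_{M_t^{-1}}\le1/\sqrt n$. So these two coordinates of $\theta_t$ have error at most $\alpha_t/\sqrt n$. In particular, the index of $\mathbf e_{d-1}$ is at most $2\alpha_t/\sqrt n$.

For large $T$ and any key-term strategy,

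$$\sum_{i\le d-2}(M_t)_{ii}\le\beta d+\gamma t+\sum_{s<t}u_s\le D_t.$$

Hence some $i\le d-2$ has $\|\mathbf e_i\|^2_{M_t^{-1}}\ge1/(M_t)_{ii}\ge(d-2)/D_t$. Suppose that $\Delta_t>0$. By the triangle inequality, the two arms in (13) with this $i$ have average index at least

$$-\Delta_t-\frac{2\alpha_t}{\sqrt n}+\alpha_t\sqrt{\frac{(d-2)v_t}{D_t}}=\frac{3\alpha_t}{\sqrt n}.$$

ConLinUCB therefore plays an arm from (13), and $R(T)\ge\sum_{t>2n}\Delta_t$.

As $T\to\infty$, we have $\alpha_t=(1+o(1))\sqrt{d\ln T}$ uniformly over $2n<t\le T$. By (8),

$$\frac{R(T)}{d\sqrt{T\ln T}}\ge\sqrt{(1-\varepsilon)\Big(1-\frac2d\Big)}\int_{3\varepsilon}^1\sqrt{\frac u{\varepsilon+m_u}}\;-\;\frac5{\sqrt{\varepsilon d}}-o(1).$$

Let $d\to\infty$ and then $\varepsilon\to0$. The right side tends to $V(u^\circ)=G(\gamma)$. ∎
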